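# When Similarity Feedback Collapses Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many personalized federated learning (PFL) methods recompute their collaboration weights from the current models. Yin et al. (2026) argued that this feedback turns collaboration into clustering, trading the approximation rate $K^{-4/r}$ for $K^{-2/r}$. Their theorem assumes that the collaboration graph splits into blocks. We derive the collapse from the dynamics and determine when the faster rate is lost. First, under Gaussian weights and weak local training, every stable equilibrium concentrates on well-separated prototypes. The losses may be non-convex, the data need no cluster structure, and the bounds are polylogarithmic in the number of clients and the dimension. Second, when client optima fill an $r$-dimensional manifold, the contraction factor $\rho$ of local training has a sharp threshold $\rho_c$, which we compute for every smooth radial kernel with Gaussian decay. Below it, a warm start attains $K^{-4/r}$. Above it, quadratic losses and tiny noise give time-averaged error $K^{-2/r}$, up to logarithms, from every initialization. For Gaussian weights, $\rho_c=e/(e+2)$, and the transition disappears exactly when the feedback gain is reduced to at most $1/3$.

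## 1. Introduction

In PFL, each client keeps its own model and improves it by mixing with the models of others. Clustered methods assign every client to one of $K$ prototypes (Sattler et al., 2020; Ghosh et al., 2022). Collaborative methods give every client its own mixing weights, usually computed from model similarity (Huang et al., 2021; Ye et al., 2023).

Yin et al. (2026) compared the two designs when client optima vary smoothly in $r$ dimensions. With $K$ representative models, clustering has error of order at least $K^{-2/r}$, while convex mixing can reach $K^{-4/r}$. They also observed that similarity-driven methods collapse onto a few points during training, and they responded by freezing the similarity template.

Their analysis leaves the central step open. Their self-clustering theorem assumes a partition across which the weights tend to zero. For a strictly positive continuous kernel and bounded iterates, no partition into two or more blocks has this property. Nor is collapse a foregone conclusion. Local training pulls each client toward its own optimum, and an evenly spread population is almost at rest under averaging.

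We ask whether feedback forces collapse, whether it costs the faster rate, and whether it must be removed altogether. Our answers are as follows.

- **Stability forces collapse.** When local training is weak relative to aggregation, stable equilibria are clustered, with explicit radius and separation (Theorem 3.1). FedAMP converges to such a state from almost every admissible initialization. The proof rests on a dimension-free structure theorem for approximate local maxima of the Gaussian interaction energy.

- **A sharp threshold separates the two rates.** Below an explicit $\rho_c$, feedback preserves the collaborative rate. Above it, training falls to the clustered rate, even if it starts at the exact optima (Theorem 3.2). This result does not assume that training converges. For FedAMP we also prove a lower bound with general losses, no noise and no logarithmic factor (Theorem 3.3).

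- **Limited feedback is safe.** With feedback gain above $1/3$, every kernel in our class has a clustered phase. With gain at most $1/3$, the Gaussian kernel has none (Corollary 4.1).

## 2. Related work

### 2.1. Cluster-based and collaborative PFL

Analyses of clustered PFL usually posit latent groups and ask whether they are recovered (Ghosh et al., 2022). Sinha and Chatterjee (2026) study a failure mode of that setting, in which some cluster models are never selected. We posit no groups: the algorithm creates them.

Huang et al. (2021) describe the feedback loop of FedAMP informally and prove convergence guarantees, without describing the geometry of the limit. The closest work is Yin et al. (2026), from whom we take the question, the two benchmark rates and the idea of a frozen template. To our knowledge, no earlier result derives self-clustering in PFL or locates its onset.

### 2.2. Clustering in interacting particle systems

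Without local training, similarity-weighted averaging is blurring mean shift (Cheng, 1995). It is closely related to bounded-confidence dynamics (Hegselmann & Krause, 2002) and to self-attention (Geshkovski et al., 2023). The classical clustering results for these systems have no private force acting on each particle.

Carrillo et al. (2017) prove discreteness of minimizers for mildly repulsive interaction energies. Álvarez-López et al. (2026) prove atomicity results for attention with an external potential shared by all particles. A finite federation is always atomic, so we need quantitative radius and separation bounds, with a different potential for every client.

The Fourier instability of a uniform population is a known mechanism (Garnier et al., 2017). Bruno et al. (2025) follow it into the nonlinear regime for attention started from uniform samples. We use this mechanism on curved manifolds with a restoring force, and obtain an error bound in every late time window from every initialization. The proof also borrows exponential weights from Combes and Thomas (1973) and the comparison of two perturbed trajectories from Jin et al. (2017).

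## 3. Theoretical analysis

We first describe the stable equilibria for general losses. We then turn to continuous heterogeneity and locate the transition between the two rates.

### 3.1. Problem Setup and Notation

There are $N$ clients with weights $q_i>0$ summing to one, losses $L_i$ on $\mathbb R^d$, and minimizers $x_i$. A round consists of local training and aggregation:

$$y_i^t=U_i(\theta_i^t),\qquad \theta_i^{t+1}=\sum_jW^t_{ij}\,y_j^t. \tag{1}$$

We measure error by

$$\mathcal R(y)=\sum_iq_i\big(L_i(y_i)-L_i(x_i)\big),\qquad \mathcal E(y)=\sum_iq_i|y_i-x_i|^2 .$$

These agree up to constants under two-sided quadratic growth.

Fix a kernel $\varphi$ and a bandwidth $h>0$. The Gaussian kernel is $\varphi(z)=e^{-|z|^2/2}$. For descriptors $\zeta=(\zeta_1,\dots,\zeta_N)$, put

$$k_{ij}=\varphi\Big(\frac{\zeta_j-\zeta_i}{h}\Big),\quad g_i=\sum_jq_jk_{ij},\quad P_{ij}=\frac{q_jk_{ij}}{g_i},\quad Z=\sum_iq_ig_i,\quad \pi_i=\frac{q_ig_i}{Z}. \tag{2}$$

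The matrix $P$ is reversible with stationary distribution $\pi$. We study two rules.

- **Normalized rule.** $W^t=P(\zeta^t)$, where $\zeta^t$ is computed from the current models. This is the kernel rule considered by Yin et al., without sparsification.

- **FedAMP** with constant steps. The kernel is Gaussian and $\zeta^t=y^t$. For $j\ne i$, $W_{ij}^t=\alpha q_jk_{ij}$ with $0<\alpha<1$, and the diagonal completes each row sum to one. Local training is $U_i(\theta)=\arg\min_y\{\eta L_i(y)+\frac12|y-\theta|^2\}$.

For FedAMP we always assume that each $L_i$ is real-analytic and coercive, with $\|\nabla^2L_i\|\le L$ and $\eta L<1$. Convexity is not required.

### 3.2. Does similarity feedback force clustering?

Call $\zeta$ **$(\varepsilon,s_{\rm in},s_{\rm out})$-clustered** if there are prototypes at pairwise distance at least $s_{\rm out}h$ such that the clients farther than $s_{\rm in}h$ from every prototype have $\pi$-mass at most $\varepsilon$.

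**Theorem 3.1** (Stability forces collapse). *There are universal constants $c,C>0$ with the following property. Let $\varphi$ be Gaussian, let $0<\varepsilon\le1/3$, and put $\ell=\min\{d,\log N\}+\log(1/\varepsilon)$. Consider either setting below.*

1. ***FedAMP**, started at $y^0$ with $4\eta\mathcal R(y^0)\le\alpha h^2Z(y^0)$. Put $\tau=\big(2\eta L/(\alpha Z(y^0))\big)^{1/2}$.*

2. ***The normalized rule** with $\zeta^t=\theta^t$ or with $\zeta^t=y^t$. Assume each $U_i$ is real-analytic, with $|U_i(\theta)-\theta|\le\delta h$ and $\|DU_i(\theta)-I\|\le\delta$ for all $\theta$. Put $\tau=30\,\delta\log(2Nd)$.*

*In setting 1 the iterates converge. In both settings, for almost every initialization, if $\tau\le c\,\varepsilon^3\ell^{-5/2}$ and the iterates converge, then $\lim_t\zeta^t$ is $(\varepsilon,s_{\rm in},s_{\rm out})$-clustered with*

$$s_{\rm in}=C\ell\varepsilon^{-2}\tau,\qquad s_{\rm out}=c\,\varepsilon\ell^{-3/2}. \tag{3}$$

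Appendix A contains the proof. The parameter $\tau$ measures the strength of local training relative to aggregation. As $\tau$ decreases, the cluster radius tends to zero while the separation stays fixed. No partition is assumed, and the number of prototypes is decided by the dynamics.

The equilibrium equations alone do not give this conclusion. Place $N$ equally weighted models evenly on a circle of radius $\sqrt N h$. Averaging moves each by $O(h/\sqrt N)$, so translations $U_i$ with $\delta=O(N^{-1/2})$ make the circle an equilibrium. It is not clustered. Our proof shows that every such unclustered equilibrium is unstable.

### 3.3. A sharp threshold between the two rates

We now let the optima fill a manifold.

**Assumption M (continuous heterogeneity).** $M\subset\mathbb R^d$ is a compact smooth submanifold of dimension $r\ge1$ without boundary. It carries a probability measure $\mu$ with positive Lipschitz density $p$. For a fixed constant $a$, there is a measurable partition $M=\bigcup_iM_i$ with $q_i=\mu(M_i)\ge h^a$ and $|x-x_i|\le ah^2$ for all $x\in M_i$.

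An $h^2$-net with its Voronoi masses is an example. Put $K=h^{-r}$. Then $\operatorname{tr}P(x)\asymp K$, so the kernel has as many degrees of freedom as averaging within $K$ clusters.

In this subsection, $\varphi$ is any smooth radial kernel with $\varphi\ge0$, $\varphi(0)>0$ and $|\varphi|+|\nabla\varphi|+|\nabla^2\varphi|\le Ce^{-c|z|^2}$. We use the normalized rule with

$$\zeta_i^t=(1-\gamma)x_i+\gamma y_i^t,\qquad 0\le\gamma\le1. \tag{4}$$

We call $\gamma$ the **feedback gain**. The main case is $\gamma=1$, ordinary similarity of the uploaded models, which uses no knowledge of $x_i$. The case $\gamma=0$ is an ideal frozen template. Define

$$\hat\varphi(s)=\frac{\int_{\mathbb R^r}\varphi(z)\cos(sz_1)\,dz}{\int_{\mathbb R^r}\varphi(z)\,dz},\qquad m(s)=\gamma+(1-\gamma)\hat\varphi(s)-\gamma s\hat\varphi'(s), \tag{5}$$

and set $\Lambda=\max_{s\ge0}|m(s)|$ and $\rho_c=1/\Lambda$. The maximum exists and is at least one, because $m(0)=1$ and $m(s)\to\gamma$ as $s\to\infty$.

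**Theorem 3.2** (Sharp threshold). *Let Assumption M hold and fix $\rho\in(0,1)$. There are constants $c,C>0$, depending only on $M,p,a,\varphi,\gamma,\rho$, such that the following holds for all $h\le c$.*

1. ***Collaborative phase.** Let $\rho<\rho_c$. Suppose that local training satisfies $|y_i^t-x_i|\le\rho|\theta_i^t-x_i|+ah^2$ for $t\ge1$, and that $\max_i|y_i^0-x_i|\le ch$. Then for all $t\ge C\log K$,*
$$\mathcal E(y^t)\le\max_i|y_i^t-x_i|^2\le CK^{-4/r}.$$

2. ***Clustered phase.** Let $\rho>\rho_c$. Suppose that $y_i^t=x_i+\rho(\theta_i^t-x_i)+\xi_i^t$ for $t\ge1$, where the $\xi_i^t$ are independent and uniform on $[-\sigma,\sigma]^d$, with $h^a\le\sigma\le h^2$. Put $n=\lceil\log^2K\rceil$. For every $y^0$ and every $t\ge C\log\big(K(2+\max_i|y_i^0-x_i|)\big)$, with probability at least $1-e^{-cn}$,*
$$\frac{c\,K^{-2/r}}{(\log K)^{16(r+1)}}\le\frac1{2n+1}\sum_{t'=t}^{t+2n}\mathcal E(y^{t'})\le CK^{-2/r}\log K .$$

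Appendix B contains the proof. Part 1 covers any local procedure that contracts toward the client's optimum. Part 2 describes gradient descent on $L_i(\theta)=\frac12|\theta-x_i|^2$, perturbed by noise that may be any fixed power of $h$ below $h^2$. The noise keeps the system from resting on an unstable equilibrium.

For $a\ge\sqrt d$, the local procedure of part 2 meets the contraction hypothesis of part 1. The threshold is therefore exact, and it does not depend on the shape of $M$ or on the density $p$.

The function $m(s)$ is the factor by which aggregation multiplies a compression wave of frequency $s$ along the manifold. Fixed weights damp such waves. Adaptive weights draw clients toward the compressed regions and can amplify them. Local training multiplies each wave by $\rho$, which explains the condition $\rho\Lambda=1$.

### 3.4. Loss of the collaborative rate in FedAMP

FedAMP has a gradient structure, which lets us remove the noise, the logarithms and the restriction to quadratic losses. Let

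$$\alpha_*=\alpha h^r\,(\max p)\int_{\mathbb R^r}\varphi .$$

As $h\to0$, this is asymptotic to the largest total weight that a client gives to others at $y=x$.

**Theorem 3.3** (FedAMP is limited to the clustered rate). *Let Assumption M hold and fix $\vartheta<1$. There is $c>0$, depending only on $M,p,a,\vartheta$, with the following property. If $h\le c$ and $\eta L\le2\vartheta\alpha_*/e$, then from almost every initialization FedAMP converges to a point $y$ with*

$$\mathcal E(y)\ge cK^{-2/r}.$$

Appendix C contains the proof.

## 4. Methodology

Theorem 3.2 gives two ways to keep adaptive weights together with the collaborative rate. Both follow from evaluating the threshold.

**Corollary 4.1** (The one-third law). *If $\gamma>1/3$, then $\rho_c<1$ for every kernel allowed in Section 3.3. For the Gaussian kernel, in every dimension,*

$$\rho_c=\begin{cases}1,&\gamma\le1/3,\\[2pt] \Big[\gamma\big(1+2e^{-(3\gamma-1)/(2\gamma)}\big)\Big]^{-1},&\gamma>1/3.\end{cases}$$

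*In particular, $\rho_c=e/(e+2)\approx0.576$ at $\gamma=1$.*

*Proof.* We have $\hat\varphi(s)=1-c_2s^2+O(s^4)$ with $c_2>0$. Hence $m(s)=1+(3\gamma-1)c_2s^2+O(s^4)$, which gives the first claim. For the Gaussian, $m(s)=\gamma+(1-\gamma+\gamma s^2)e^{-s^2/2}>0$. Its derivative in $s^2$ has the sign of $3\gamma-1-\gamma s^2$. So the maximum is at $s=0$ if $\gamma\le1/3$, and at $s^2=(3\gamma-1)/\gamma$ otherwise. $\square$

### 4.1. Longer local training

Suppose the losses are $\lambda$-strongly convex and $L$-smooth. Then $E$ gradient steps of size $\eta\le1/L$ give $\rho\le e^{-E\eta\lambda}$. Full Gaussian feedback therefore preserves the collaborative rate once

$$E\eta\lambda>\log(1+2/e)\approx0.551 .$$

From a bounded initialization, $O(\log K)$ rounds without aggregation supply the warm start.

### 4.2. Limited feedback gain

If local training must stay weak, changing the kernel cannot remove the clustered phase. Blending a frozen descriptor with at most one third of the current model does remove it for Gaussian weights, at every fixed $\rho<1$. The frozen descriptor need only lie within $O(h^2)$ of the optimum, since it can then play the role of $x_i$ in part 1 of Theorem 3.2.

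## 5. Conclusions

Similarity feedback does produce the collapse that Yin et al. observed, because stability forces it when local training is weak. Under continuous heterogeneity, the loss of the collaborative rate begins at an explicit threshold. Stronger local training or a limited feedback gain avoids that loss without freezing the graph.

**Limitations.** This work is theoretical and concerns approximation error rather than sampling error. Theorem 3.1 clusters the models, but does not assert that weights between clusters vanish or that the normalized rule converges. Theorem 3.2 needs a warm start below the threshold and isotropic quadratic losses above it. The critical case $\rho=\rho_c$ is not treated. Constants and logarithmic exponents are not optimized.

## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

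Álvarez-López, A., Geshkovski, B., and Ruiz-Balet, D. Perceptrons and localization of attention's mean-field landscape. arXiv:2601.21366, 2026.

Bruno, G., Pasqualotto, F., and Agazzi, A. Emergence of meta-stable clustering in mean-field transformer models. *ICLR*, 2025.

Carrillo, J. A., Figalli, A., and Patacchini, F. S. Geometry of minimizers for the interaction energy with mildly repulsive potentials. *Ann. Inst. H. Poincaré C*, 2017.

Cheng, Y. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 1995.

Combes, J.-M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

Garnier, J., Papanicolaou, G., and Yang, T.-W. Consensus convergence with stochastic effects. *Vietnam J. Math.*, 2017.

Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

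Ghosh, A., Chung, J., Yin, D., and Ramchandran, K. An efficient framework for clustered federated learning. *IEEE Trans. Inf. Theory*, 2022.

Hegselmann, R. and Krause, U. Opinion dynamics and bounded confidence: models, analysis and simulation. *JASSS*, 2002.

Huang, Y., Chu, L., Zhou, Z., Wang, L., Liu, J., Pei, J., and Zhang, Y. Personalized cross-silo federated learning on non-IID data. *AAAI*, 2021.

Jin, C., Ge, R., Netrapalli, P., Kakade, S., and Jordan, M. How to escape saddle points efficiently. *ICML*, 2017.

Kahan, W. Spectra of nearly Hermitian matrices. *Proc. AMS*, 1975.

Lee, J., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M., and Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

Sattler, F., Müller, K.-R., and Samek, W. Clustered federated learning: model-agnostic distributed multitask optimization under privacy constraints. *IEEE TNNLS*, 2020.

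Sinha, P. and Chatterjee, S. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565, 2026.

Ye, R., Ni, Z., Wu, F., Chen, S., and Wang, Y. Personalized federated learning with inferred collaboration graphs. *ICML*, 2023.

Yin, H., Wu, J., Yang, Z., Jiang, C., Zhang, Y., and Zhang, Y. Controlled collaboration geometry for personalized federated learning. *ICML*, 2026.

# A. Proof of Theorem 3.1

Rescale so that $h=1$, replacing $L_i(\theta)$ by $h^{-2}L_i(h\theta)$. Write $z_{ij}=\zeta_j-\zeta_i$ and $\langle v,v'\rangle_\pi=\sum_i\pi_i\langle v_i,v_i'\rangle$. Define

$$b_i=\sum_jP_{ij}z_{ij},\qquad S_i=\sum_jP_{ij}z_{ij}z_{ij}^\top,\qquad (Bv)_i=\sum_jP_{ij}(I-z_{ij}z_{ij}^\top)v_j .$$

Let $(Sv)_i=S_iv_i$ and $J=S+B$. Since $\pi_iP_{ij}=q_iq_jk_{ij}/Z$ is symmetric, $P$, $S$ and $B$ are self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. We have $\|P\|=1$. Also $\|J\|\ge1$, because $J$ fixes constant fields.

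## A.1. Approximate local maxima are clustered

Let $\phi:\mathbb R^d\to\mathcal H$ be the smooth feature map of the Gaussian kernel, so that $\langle\phi(y),\phi(y')\rangle=e^{-|z|^2/2}$ with $z=y'-y$. Differentiating gives

$$\begin{aligned}\langle\partial_v\phi(y),\phi(y')\rangle&=\langle v,z\rangle e^{-|z|^2/2},\\ \langle\partial_v\phi(y),\partial_{v'}\phi(y')\rangle&=v^\top(I-zz^\top)v'\,e^{-|z|^2/2}.\end{aligned} \tag{6}$$

**Lemma A.1** (Gram inequality). *We have $B\succeq0$. For every vector field $v$ and every scalar field $f$,*

$$\Big(\sum_{i,j}\pi_iP_{ij}\langle v_i,z_{ij}\rangle f_j\Big)^2\le\langle v,Bv\rangle_\pi\,\|f\|_\pi^2 .$$

*Proof.* Put $X=Z^{-1/2}\sum_iq_i\partial_{v_i}\phi(\zeta_i)$ and $Y=Z^{-1/2}\sum_jq_jf_j\phi(\zeta_j)$. By (6), the sum on the left is $\langle X,Y\rangle$, and $\|X\|^2=\langle v,Bv\rangle_\pi$. Moreover $\|Y\|^2=\langle f,Pf\rangle_\pi\le\|f\|_\pi^2$. Apply Cauchy–Schwarz. $\square$

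The gradient of the energy $Z$ is governed by $b$, and its Hessian by $J-I$. The next statement is thus about approximate local maxima of $Z$.

**Proposition A.2** (Structure theorem). *Suppose there are numbers $\delta_i\ge0$ such that*

$$\sum_i\pi_i|b_i|\le\tau,\qquad\sum_i\pi_i\delta_i\le\tau,\qquad\langle v,(J-I)v\rangle_\pi\le\sum_i\pi_i\delta_i|v_i|^2\ \text{ for all }v. \tag{7}$$

*If $\tau\le c\,\varepsilon^3\ell^{-5/2}$, then $\zeta$ is clustered with the parameters (3).*

*Proof.* Note that $\ell\ge1$. Put

$$D=\min\{d,\log N\},\qquad R=16\sqrt\ell,\qquad\kappa=\frac{\varepsilon}{100R^2},\qquad s=\frac\kappa{4R}.$$

Choose $c$ small enough that $4\tau/\varepsilon\le\kappa s/8$.

**Step 1: long edges carry little weight.** Let $T_i=\sum_jP_{ij}e^{|z_{ij}|^2/4}$. Then

$$\sum_i\pi_iT_i=Z^{-1}\sum_{i,j}q_iq_je^{-|z_{ij}|^2/4}.$$

By Cauchy–Schwarz this is at most $Z^{-1/2}$, and $Z\ge\sum_iq_i^2\ge1/N$.

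It is also at most $2^{d/2}$. Indeed, the double sum and $Z$ are the expectations of $|\sum_jq_je^{\mathrm i\langle\xi,\zeta_j\rangle}|^2$ under $\xi\sim\mathcal N(0,I/2)$ and $\xi\sim\mathcal N(0,I)$ respectively. The ratio of these two densities is at most $2^{d/2}$. Hence $\sum_i\pi_iT_i\le e^{D/2}$.

Call $i$ *regular* if $T_i\le4e^{D/2}/\varepsilon$, $|b_i|\le4\tau/\varepsilon$ and $\delta_i\le4\tau/\varepsilon$. By Markov's inequality, the other clients have mass at most $3\varepsilon/4$. Since $t^3e^t\le e^{t^2/8}$ for $t\ge16$, every regular $i$ satisfies

$$\sum_{j:|z_{ij}|>R}P_{ij}|z_{ij}|^3e^{|z_{ij}|}\le e^{-R^2/8}T_i\le\tfrac14. \tag{8}$$

**Step 2: few clients have a flat direction.** Let $\mathcal B$ be the set of regular $i$ with $\|S_i\|>1-\kappa$. Let $\omega_i$ be a top unit eigenvector of $S_i$. For a field $v_i=c_i\omega_i$ supported on $\mathcal B$, (7) gives

$$\langle v,Bv\rangle_\pi\le\sum_{i\in\mathcal B}\pi_i(1+\delta_i-\|S_i\|)c_i^2\le2\kappa\sum_{i\in\mathcal B}\pi_ic_i^2 .$$

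Take $c_i=\sum_jP_{ij}\langle\omega_i,z_{ij}\rangle f_j$ in Lemma A.1. This yields

$$\sum_{i\in\mathcal B}\pi_i\Big|\sum_jP_{ij}\langle\omega_i,z_{ij}\rangle f_j\Big|^2\le2\kappa\|f\|_\pi^2. \tag{9}$$

Summing over coordinates extends (9) to $\mathcal H$-valued $f$. Apply it to the unit vectors $f_j=\phi(\zeta_j/R)$. Pair the inner sum with the unit vector $(\partial_{\omega_i}\phi)(\zeta_i/R)$. By (6) and (8), the norm of the inner sum is at least

$$\frac1R\sum_jP_{ij}\langle\omega_i,z_{ij}\rangle^2e^{-|z_{ij}|^2/(2R^2)}\ge\frac{1-\kappa-1/4}{\sqrt e\,R}\ge\frac1{2\sqrt e\,R}.$$

Therefore $\pi(\mathcal B)\le8e\kappa R^2\le\varepsilon/4$. Call the regular clients outside $\mathcal B$ *good*. They have mass at least $1-\varepsilon$.

**Step 3: strong concavity near good clients.** Let $H(y)=\log\sum_jq_je^{-|y-\zeta_j|^2/2}$. Then $\nabla H(\zeta_i)=b_i$ and $\nabla^2H(\zeta_i+u)=\Sigma_u-I$. Here $\Sigma_u$ is the covariance of $z_{ij}$ under weights proportional to $P_{ij}e^{\langle u,z_{ij}\rangle}$.

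Let $i$ be good and $|u|\le s$. By Jensen's inequality, the normalizing sum of these weights is at least $e^{\langle u,b_i\rangle}\ge e^{-s}$. Bound $e^{\langle u,z\rangle}$ by $e^{sR}$ when $|z|\le R$, and by $1+s|z|e^{|z|}$ otherwise. Using (8), $sR=\kappa/4$ and $s\le\kappa/64$, we get

$$\|\Sigma_u\|\le e^s\big(e^{sR}(1-\kappa)+s/4\big)\le e^{-47\kappa/64}+\kappa/128\le1-\kappa/2 .$$

So $H$ is $(\kappa/2)$-strongly concave on the closed ball of radius $s$ about $\zeta_i$.

**Step 4: the prototypes.** Since $|b_i|\le\kappa s/8$, the outward derivative of $H$ is negative on the boundary of that ball. The ball therefore contains exactly one critical point $o_i$ of $H$, and

$$|o_i-\zeta_i|\le\frac{2|b_i|}\kappa\le\frac{8\tau}{\varepsilon\kappa}\le\frac s4 .$$

If $i,j$ are good and $o_j\ne o_i$, then $o_j$ lies outside the ball about $\zeta_i$. Thus $|o_i-o_j|\ge3s/4$. The distinct points $o_i$ are the required prototypes. $\square$

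## A.2. Two standard lemmas

The first is the usual avoidance of unstable fixed points (cf. Lee et al., 2019). The second is a form of a bound of Kahan (1975). We prove the versions we use. Write $\operatorname{spr}$ for the spectral radius.

**Lemma A.3.** *Let $T$ be a real-analytic self-map of Euclidean space with $\det DT\not\equiv0$. For almost every starting point, if the orbit converges, then $\operatorname{spr}(DT)\le1$ at its limit.*

*Proof.* Consider a fixed point with $\operatorname{spr}(DT)>1$. There are an invariant splitting $E_1\oplus E_2$ with $E_2\ne0$, numbers $1\le\lambda_1<\lambda_2$, and norms in which the derivative stretches $E_1$ by at most $\lambda_1$ and $E_2$ by at least $\lambda_2$. Use the maximum of the two norms. Choose a closed ball on which $DT$ is within $(\lambda_2-\lambda_1)/3$ of its value at the fixed point.

For two orbits in this ball, the condition $|v_2|\ge|v_1|$ on their difference $v$ is preserved, and it forces geometric growth of $|v_2|$. So the closed set of points whose orbits stay in the ball meets each translate of $E_2$ at most once. By Fubini's theorem it is null.

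The interiors of countably many such balls cover all unstable fixed points. Finally, preimages of null sets are null, because $T$ is a local diffeomorphism outside a closed null set. $\square$

**Lemma A.4.** *If $J$ is self-adjoint on an $n$-dimensional space and $\|X-J\|\le\epsilon$, then $\|J\|\le\operatorname{spr}(X)+3\epsilon\log(2n)$.*

*Proof.* Let $X_+$ and $X_-$ be the Hermitian and skew-Hermitian parts of $X$. Then $\|X_+-J\|\le\epsilon$ and $\|X_-\|\le\epsilon$. In a Schur basis for $X$, the diagonal of $X_+$ is bounded by $\operatorname{spr}(X)$, and $X_+$ agrees with $X_-$ above the diagonal.

Split the index set dyadically. The off-diagonal part of $X_+$ becomes a sum of $\lceil\log_2n\rceil$ matrices. Each is a direct sum of blocks $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ with $Y$ a submatrix of $X_-$, so each has norm at most $\epsilon$. Finally, $1+\lceil\log_2n\rceil\le3\log(2n)$. $\square$

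## A.3. FedAMP

**Step 1: convergence.** Take gradients with respect to $\langle v,v'\rangle_q=\sum_iq_i\langle v_i,v_i'\rangle$. Put

$$\Psi=\tfrac12\|y\|_q^2+\eta\mathcal R,\qquad\Phi=\tfrac12\|y\|_q^2+\tfrac\alpha2Z,\qquad\mathcal F=\Psi-\Phi .$$

Then $(\nabla\Phi)_i=y_i+\alpha g_ib_i$, so one round is $\nabla\Psi(y^{t+1})=\nabla\Phi(y^t)$. Differentiating again gives

$$\langle v,\nabla^2\Phi\,v\rangle_q=\|v\|_q^2+\alpha Z\langle v,(J-I)v\rangle_\pi\ge(1-\alpha)\|v\|_q^2,$$

because $J\succeq0$ and $g_i\le1$. Also $(1-\eta L)I\preceq\nabla^2\Psi\preceq(1+\eta L)I$. The round map $T=(\nabla\Psi)^{-1}\circ\nabla\Phi$ is therefore analytic with invertible derivative, and

$$\mathcal F(y^t)-\mathcal F(y^{t+1})\ge\tfrac{1-\eta L}2\|y^{t+1}-y^t\|_q^2,\qquad\|\nabla\mathcal F(y^t)\|_q\le2\|y^{t+1}-y^t\|_q .$$

The iterates are bounded because $\mathcal F$ is coercive. We use the following theorem of Absil et al. (2005). A bounded sequence converges if an analytic function decreases at each step by at least a fixed positive multiple of the gradient norm times the step length, and decreases strictly whenever the step is nonzero. The two inequalities above verify these conditions. Hence $y^t$ converges to a fixed point $y$.

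**Step 2: the second-order condition.** By Lemma A.3, for almost every $y^0$ the matrix $(\nabla^2\Psi)^{-1}\nabla^2\Phi$ has spectral radius at most one at $y$. Thus $\nabla^2\Phi\preceq\nabla^2\Psi$, which gives

$$\alpha Z\langle v,(J-I)v\rangle_\pi\le\eta L\|v\|_q^2\quad\text{for all }v. \tag{10}$$

So far we have not used the condition on $\mathcal R(y^0)$.

**Step 3: verification of (7).** That condition gives $\mathcal F(y)\le\mathcal F(y^0)\le-\alpha Z(y^0)/4$. Hence $Z=Z(y)\ge Z(y^0)/2$ and $2\eta\mathcal R(y)\le\alpha Z$.

Take $\delta_i=\eta L/(\alpha g_i)$. Then (10) is the last condition in (7), and $\sum_i\pi_i\delta_i=\eta L/(\alpha Z)\le\tau^2\le\tau$.

The fixed-point equation is $\alpha g_ib_i=\eta\nabla L_i(y_i)$. Smoothness gives $|\nabla L_i|^2\le2L\,(L_i-\min L_i)$. Therefore

$$\sum_i\pi_i|b_i|\le\frac{\eta}{\alpha Z}\sqrt{2L\mathcal R(y)}\le\sqrt{\frac{\eta L}{\alpha Z}}\le\tau .$$

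Proposition A.2 applies. $\square$

## A.4. The normalized rule

The round map $T:\theta^t\mapsto\theta^{t+1}$ is analytic. Let $G=\operatorname{diag}(DU_i)$. As all pairwise distances tend to infinity, $DT-G\to0$, while $\|G-I\|\le\delta<1$. So $\det DT\not\equiv0$. By Lemma A.3, it suffices to treat a fixed point with $\operatorname{spr}(DT)\le1$.

At a fixed point, $\theta_i=\sum_jP_{ij}y_j$. For either choice of $\zeta$ we have $|y_j-\theta_i-z_{ij}|\le\delta$. Averaging over $j$ gives $|b_i|\le\delta$.

A perturbation $v$ of $\theta$ changes $y$ by $Gv$ and changes $\zeta$ by $v'\in\{v,Gv\}$. Thus

$$(DT\,v)_i=(PGv)_i+\sum_jP_{ij}(y_j-\theta_i)\langle z_{ij},v_i'-v_j'\rangle .$$

Replacing $y_j-\theta_i$ by $z_{ij}$ turns the right side into $Jv'+P(Gv-v')$. By Jensen's inequality and reversibility, the error has $\pi$-norm at most

$$\delta\Big(\sum_{i,j}\pi_iP_{ij}\langle z_{ij},v_i'-v_j'\rangle^2\Big)^{1/2}\le2\delta\langle v',Sv'\rangle_\pi^{1/2}\le2\delta\|J\|^{1/2}\|v'\|_\pi .$$

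Since $\|J\|\ge1$, it follows that $\|DT-J\|\le5\delta\|J\|$. Lemma A.4 gives $\|J\|\le1+(\tau/2)\|J\|$, and hence $\|J\|\le1+\tau$. So (7) holds with $\delta_i=\tau$, and Proposition A.2 applies. $\square$

# B. Proof of Theorem 3.2

Divide all models by $h$, keeping the same symbols. The manifold becomes $M_h=M/h$. Give it the measure $\mu_h$ with density $p(h\,\cdot)$, whose total mass is $K$. The cell of client $i$ has mass $Kq_i$ and lies within $ah$ of $x_i$. Normalize $\int_{\mathbb R^r}\varphi=1$, which does not change $P$.

Throughout, $h$ is sufficiently small, $n=\lceil\log^2K\rceil$ and $R=n^4$. Write $u=y-x$ and $\|u\|_\infty=\max_i|u_i|$. Then $\zeta=x+\gamma u$, and we again put $z_{ij}=\zeta_j-\zeta_i$.

Let $\theta_i=\sum_jP_{ij}(\zeta)y_j$ and $F_i(u)=\theta_i-x_i$. Differentiation gives

$$(DF(u)v)_i=\frac1{g_i}\sum_jq_j\Big[\varphi(z_{ij})v_j+\gamma(y_j-\theta_i)\langle\nabla\varphi(z_{ij}),v_j-v_i\rangle\Big]. \tag{11}$$

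## B.1. Spectral analysis on a flat population

Let $T\subset\mathbb R^d$ be an $r$-dimensional subspace with orthogonal projection $\Pi$. For $f:T\to\mathbb R^d$, the analogue of (11) is

$$(Af)(w)=\int_T\Big[\varphi(z)f(w+z)+\gamma z\langle\nabla\varphi(z),f(w+z)-f(w)\rangle\Big]dz .$$

Integration by parts gives $\int_Tz\nabla\varphi^\top dz=-\Pi$. So $A$ is $\gamma\Pi$ plus convolution with $\varphi I+\gamma z\nabla\varphi^\top$. At frequency $s\omega$, with $\omega\in T$ a unit vector, its Fourier multiplier is

$$\hat\varphi(s)I+\gamma(1-\hat\varphi(s))\Pi-\gamma s\hat\varphi'(s)\,\omega\omega^\top .$$

This symmetric matrix has eigenvalue $m(s)$ on $\omega$. Its other eigenvalues are $\hat\varphi(s)$ or $\gamma+(1-\gamma)\hat\varphi(s)$, both in $[-1,1]$. Hence $\|A\|_{L^2\to L^2}=\Lambda$.

For $0<\beta\le1/2$, let $\chi(w)=e^{-\beta|w|}$. Since $|\chi(w)/\chi(w+z)-1|\le\beta|z|e^{|z|/2}$, Young's inequality gives, for bounded $f$,

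$$\|\chi Af-A(\chi f)\|_2\le C\beta\|\chi f\|_2. \tag{12}$$

## B.2. Comparison with the flat population

Fix $o\in M_h$ and let $T$ be its tangent space. Near $o$, the manifold is a graph

$$\iota(w)=o+w+O(h|w|^2),\qquad w\in T,\ |w|\le R.$$

This chart covers $M_h\cap B(o,R)$. In it, $\mu_h$ has density $p(ho)(1+O(h|w|))$.

Let $i(w)$ be the client whose cell contains $\iota(w)$. Then $x_{i(w)}=o+w+O(\sqrt h)$. For a client field $v$, put $\bar v(w)=v_{i(w)}$ when $|w|\le R$, and $\bar v(w)=0$ otherwise. We regard sums against $Kq_j$ as integrals against $\mu_h$.

**Lemma B.1** (Centering). *If $h\le\epsilon\le c$ and $\operatorname{dist}(y,M_h)\le\epsilon$, then*

$$K\sum_jq_j\varphi(x_j-y)\ge c,\qquad\Big|K\sum_jq_j\varphi(x_j-y)(x_j-y)\Big|\le C\epsilon .$$

*In particular, $\|F(0)\|_\infty\le Ch$.*

*Proof.* Use the chart at a point of $M_h$ nearest to $y$. The rest of the manifold contributes at most $CKe^{-cR^2}\le h$. In the chart, $x_{i(w)}-y=w+O(\epsilon+h|w|^2)$. The two sums are therefore within $C\epsilon$ of $p(ho)\int_T\varphi=p(ho)$ and $p(ho)\int_Tw\varphi(w)\,dw=0$. $\square$

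For $\sqrt h\le\epsilon\le c$, call $u$ **$(o,\epsilon)$-small** if $\|u\|_\infty\le R/10$ and $|u_j|\le\epsilon$ whenever $|x_j-o|\le2R$.

**Lemma B.2** (Linearization). *Let $u,u'$ be $(o,\epsilon)$-small. Put $v=u-u'$ and $v'=F(u)-F(u')$. For every $|w|\le R/2$,*

$$|\bar v'(w)-A\bar v(w)|\le C\epsilon\Big(|\bar v(w)|+\int_Te^{-|w-w'|}|\bar v(w')|\,dw'\Big)+e^{-R}\|v\|_\infty. \tag{13}$$

*Consequently, with $C$ independent of $\epsilon$ and $\beta$,*

$$\|\chi\bar v'-A(\chi\bar v)\|_2\le C(\epsilon+\beta)\|\chi\bar v\|_2+CR^{r/2}e^{-\beta R/2}\big(\|v\|_\infty+\|v'\|_\infty\big). \tag{14}$$

*Proof.* The $(o,\epsilon)$-small fields form a convex set. It therefore suffices to prove (13) for $DF\cdot v$ at any such field, and then integrate along the segment.

Let $i=i(w)$. A point of $M_h$ outside the chart belongs to a client $j$ with $|z_{ij}|\ge R/3$. Also $|y_j-\zeta_i|\le|z_{ij}|+R$. By Gaussian decay, these points contribute at most $e^{-2R}$ to $Kg_i$ and to $Kg_i(\theta_i-\zeta_i)$.

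For $j=i(w')$ in the chart, both $z_{ij}$ and $y_j-\zeta_i$ equal $w'-w+O(\epsilon)$. Hence $Kg_i=p(ho)(1+O(\epsilon))$. Since $z\varphi(z)$ is odd, also $\theta_i-\zeta_i=O(\epsilon)$. Thus $y_j-\theta_i=w'-w+O(\epsilon)$.

Substitute these estimates into (11). In the chart, the coefficients of $v_j$ and $v_i$ differ from those in the integral defining $A$ by at most $C\epsilon e^{-|w-w'|}$. Outside the chart, both expressions contribute at most $Ce^{-2R}\|v\|_\infty$. This proves (13).

For (14), multiply (13) by $\chi$ and apply Young's inequality on $|w|\le R/2$. On $|w|>R/2$, use $\chi\le e^{-\beta R/2}$, together with $\|\bar v'\|_2\le CR^{r/2}\|v'\|_\infty$ and $\|A\bar v\|_2\le CR^{r/2}\|v\|_\infty$. Then apply (12). $\square$

## B.3. The collaborative phase

Fix $\Lambda'\in(\Lambda,1/\rho)$. Let $\epsilon=\beta$ be a small constant, and define the norm

$$\|v\|_*=\max\Big\{\sup_{o\in M_h}\|\chi\bar v\|_2,\ \epsilon\|v\|_\infty\Big\}.$$

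It is monotone in the numbers $|v_i|$. It is also equivalent to $\|\cdot\|_\infty$, with constants independent of $h$.

Suppose $\|u\|_*\le\epsilon^2$, and let $v'=F(u)-F(0)$. Both $u$ and $0$ are $(o,\epsilon)$-small for every $o$. Apply (13) at $w=0$, with $o$ in the cell of an arbitrary client. Cauchy–Schwarz bounds the integral terms, and we obtain

$$\epsilon\|v'\|_\infty\le\epsilon(\gamma+C\epsilon)\|u\|_\infty+C\epsilon\sup_o\|\chi\bar u\|_2\le(1+C\epsilon)\|u\|_* .$$

For $h$ small in terms of $\epsilon$, (14) then gives $\|\chi\bar v'\|_2\le(\Lambda+C\epsilon)\|u\|_*$. Since $\Lambda\ge1$, we can choose $\epsilon$ so that $\|v'\|_*\le\Lambda'\|u\|_*$.

The hypothesis on local training reads $|u_i^{t+1}|\le\rho|F_i(u^t)|+ah$. Together with Lemma B.1, it gives

$$\|u^{t+1}\|_*\le\rho\Lambda'\|u^t\|_*+Ch\qquad\text{whenever }\|u^t\|_*\le\epsilon^2 .$$

For small $h$ this ball is invariant, and the warm start lies in it. Thus $\|u^t\|_\infty\le C(\rho\Lambda')^t+Ch$. For $t\ge C\log K$, every error is at most $Ch^2$ in the original units. Since $h^4=K^{-4/r}$, part 1 follows. $\square$

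## B.4. The clustered phase

In rescaled units the recursion is $u^{t+1}=\rho F(u^t)+\xi^{t+1}$, and the noise amplitude lies in $[h^{a-1},h]$.

**Step 1: bounds for every noise realization.** Gaussian decay gives $\sum_jP_{ij}e^{c|z_{ij}|^2}\le C/g_i\le Ch^{-a}$. By Jensen's inequality, $\sum_jP_{ij}|z_{ij}|^2\le C\log K$. Since

$$F_i(u)=\gamma u_i+\sum_jP_{ij}\big[z_{ij}+(1-\gamma)u_j\big],$$

we get $\|u^{t+1}\|_\infty\le\rho\|u^t\|_\infty+C\sqrt{\log K}$. After $C\log(2+\|u^0\|_\infty)$ rounds,

$$\|u^t\|_\infty\le C\sqrt{\log K}. \tag{15}$$

This already proves the upper bound in part 2.

Next we show that the models stay close to the manifold. Extend $y\mapsto y-\operatorname{proj}_M(y)$ from a tubular neighborhood of $M$ to a smooth compactly supported map, and rescale. The resulting map $\psi$ satisfies $|D\psi|\le C$ and $|D^2\psi|\le Ch$. Within distance $c/h$ of $M_h$, it satisfies $|\psi(y)|=\operatorname{dist}(y,M_h)$.

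The point $y_i^{t+1}-\xi_i^{t+1}$ is the mean of the distribution with mass $1-\rho$ at $x_i$ and mass $\rho P_{ij}$ at $y_j^t$. Once (15) holds, this distribution has variance at most $C\log K$. Taylor's formula at its mean gives

$$\max_i|\psi(y_i^{t+1})|\le\rho\max_j|\psi(y_j^t)|+Ch\log K .$$

After $C\log K$ further rounds, $|\psi(y_i^t)|\le Ch\log K$ for all $i$. The same Taylor argument, applied to (4), gives

$$\operatorname{dist}(\zeta_i^t,M_h)\le Ch\log K. \tag{16}$$

From now on, $t$ is as in the theorem, so (15) and (16) hold at all times from $t$ onward.

**Step 2: a region is unlikely to stay uniformly accurate.** Put $\epsilon=\beta=n^{-2}$. Let $\mathcal S(o,t)$ be the event that $u^t,\dots,u^{t+n}$ are all $(o,\epsilon)$-small. We claim that

$$\Pr\mathcal S(o,t)\le e^{-cn}. \tag{17}$$

Choose $s_*$ with $|m(s_*)|=\Lambda$. Then $s_*>0$, because $\Lambda>1$. Put $\nu=\rho\,m(s_*)$, so that $|\nu|=\|\rho A\|>1$. For a unit vector $\omega\in T$, define

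$$v_i=\omega\cos\big(s_*\langle\omega,x_i-o\rangle\big),\qquad f_*(w)=\chi(w)\,\omega\cos\big(s_*\langle\omega,w\rangle\big).$$

Then $\|f_*\|_2\asymp\beta^{-r/2}$. The plane wave $f_*/\chi$ is a bounded eigenfunction of $A$ with eigenvalue $m(s_*)$. By (12) and the chart estimates,

$$\|\rho Af_*-\nu f_*\|_2\le C\beta\|f_*\|_2,\qquad\|\chi\bar v-f_*\|_2\le\beta\|f_*\|_2 .$$

Condition on all the noise except $\xi^t$. Suppose two values of $\xi^t$ differ by $\lambda v$, with $\lambda\in\mathbb R$, and both lead to $\mathcal S(o,t)$. Let $\Delta^k$ be the difference of the two trajectories at time $t+k$, so that $\Delta^0=\lambda v$. Put $f^k=\chi\bar\Delta^k$. Since $\beta R=n^2$, (14) and (15) give

$$\|f^{k+1}-\rho Af^k\|_2\le C\beta\|f^k\|_2+e^{-n^2/3}\qquad(0\le k<n).$$

Let $d_k=\|\nu^{-k}f^k-\lambda f_*\|_2$. Then $d_0\le\beta|\lambda|\|f_*\|_2$. Because $\|\rho A/\nu\|=1$,

$$d_{k+1}\le(1+C\beta)d_k+C\beta|\lambda|\|f_*\|_2+e^{-n^2/3}.$$

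As $n\beta=1/n\to0$, this yields $d_n\le\frac12|\lambda|\|f_*\|_2+2ne^{-n^2/3}$. On the other hand, $\|f^n\|_2\le CR^{r/2}$. Hence

$$\tfrac12|\lambda|\|f_*\|_2\le CR^{r/2}|\nu|^{-n}+2ne^{-n^2/3},$$

and so $|\lambda|\le e^{-cn}$.

The values of $\xi^t$ that lead to $\mathcal S(o,t)$ thus meet each line parallel to $v$ in a set of Euclidean diameter at most $\sqrt Ne^{-cn}$. A cube of side $b$ in $\mathbb R^{Nd}$ projects onto any hyperplane with volume at most $\sqrt{Nd}\,b^{Nd-1}$. By Fubini's theorem, the conditional probability is at most $N\sqrt d\,h^{-a}e^{-cn}$. Since $N\le h^{-a}$ and $n\ge\log^2K$, (17) follows after reducing $c$.

**Step 3: average accuracy forces uniform accuracy.** Define

$$E^{t'}(o)=K\sum_{j:|x_j-o|\le4R}q_j|u_j^{t'}| .$$

Suppose that $E^{t'}(o)\le n^{-3}$ for all $t'\in[t,t+2n]$. We show that $\mathcal S(o,t+n)$ then occurs.

Fix such a time and a client with $|x_i-o|\le2R$. We have

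$$F_i(u)-\gamma u_i=\frac{K\sum_jq_j\varphi(z_{ij})\big(z_{ij}+(1-\gamma)u_j\big)}{K\sum_jq_j\varphi(z_{ij})},\qquad z_{ij}=x_j+\gamma u_j-\zeta_i .$$

Hold the point $\zeta_i$ fixed and set every displayed $u_j$ on the right to zero. The functions $\varphi(z)$ and $z\varphi(z)$ are bounded and Lipschitz. So the clients with $|x_j-o|\le4R$ change the numerator and denominator by at most $CE^{t'}(o)$. By (15) and Gaussian decay, the other clients change them by at most $e^{-R}$.

Lemma B.1 applies to the resulting sums, by (16). Hence $|F_i(u)-\gamma u_i|\le C(n^{-3}+h\log K)$, and

$$|u_i^{t'+1}|\le\rho|u_i^{t'}|+Cn^{-3}.$$

For $t'\in[t+n,t+2n]$ we conclude that $|u_i^{t'}|\le C\rho^n\sqrt{\log K}+Cn^{-3}\le n^{-2}$, as required.

**Step 4: summing over regions.** Choose a maximal set of points $o\in M_h$ at pairwise distance greater than $8R$. Its size is of order $K/R^r$. By Step 3, (17) and a union bound, with probability at least $1-e^{-cn}$ each of these points has $E^{t'}(o)>n^{-3}$ at some time $t'\in[t,t+2n]$.

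The corresponding sets of clients are disjoint. Therefore

$$\frac1{2n+1}\sum_{t'=t}^{t+2n}\sum_jq_j|u_j^{t'}|\ge cR^{-r}n^{-4}=c\,n^{-4(r+1)} .$$

By Jensen's inequality, the same average of $|u_j^{t'}|^2$ is at least $c\,n^{-8(r+1)}$. Multiplying by $h^2=K^{-2/r}$ returns to the original units and proves part 2. $\square$

# C. Proof of Theorem 3.3

By Steps 1 and 2 of Appendix A.3, FedAMP converges, and for almost every initialization its limit satisfies (10). Work in rescaled units, with $k_{ij}=e^{-|z_{ij}|^2/2}$. Symmetrizing the left side of (10) gives

$$\frac\alpha2\sum_{i,j}q_iq_jk_{ij}\Big(\langle z_{ij},v_i-v_j\rangle^2-|v_i-v_j|^2\Big)\le\eta L\sum_iq_i|v_i|^2. \tag{18}$$

If the theorem fails, there is a sequence of instances with $h\to0$ in which (18) holds and $\sum_jq_j|u_j|\to0$.

**Step 1: a nearly flat region.** For $o\in M_h$, put

$$E(o)=K\sum_jq_j|u_j|\int_0^1e^{-|x_j+su_j-o|}\,ds .$$

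The integral $\int e^{-|y-o|}\,d\mu_h(o)$ is bounded uniformly in $y$ and $h$. So the mean of $E$ under $\mu_h/K$ is at most $C\sum_jq_j|u_j|$, which tends to zero.

Fix $\vartheta'\in(\vartheta,1)$. The set where $p\ge\vartheta'\max p$ has positive $\mu$-measure. We can therefore choose $o$ with $p(ho)\ge\vartheta'\max p$ and $E(o)\to0$. Along a subsequence, the tangent spaces at $o$ converge to some $T$, and $p(ho)\to p_*$.

The mean value formula and the chart estimates of Appendix B.2 give

$$K\sum_jq_jf(y_j-o)\longrightarrow p_*\int_Tf, \tag{19}$$

uniformly over all $f$ with $|f(z)|+|\nabla f(z)|\le e^{-|z|}$.

**Step 2: testing stability there.** Let $V:\mathbb R^d\to\mathbb R^d$ be smooth and compactly supported, and take $v_i=V(y_i-o)$ in (18). As a function of $(y_i-o,y_j-o)$, the summand on the left has Gaussian decay in both variables, and so do its derivatives. We may thus apply (19) in each variable.

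Let $I_r=\int_{\mathbb R^r}e^{-|z|^2/2}dz$, and let $A$ be the Gaussian operator of Appendix B.1 with $\gamma=1$. Multiply (18) by $K^2/\alpha$. The hypothesis of the theorem says that $\eta LK/\alpha\le(2\vartheta/e)I_r\max p$. In the limit,

$$p_*^2I_r\,\langle V,(A-I)V\rangle_{L^2(T)}\le\frac{2\vartheta}e\,I_r\,(\max p)\,p_*\,\|V\|_{L^2(T)}^2 .$$

The restrictions of such $V$ are dense in $L^2(T)$, and the top of the spectrum of $A-I$ is $\max_s s^2e^{-s^2/2}=2/e$. Hence $p_*\le\vartheta\max p$. This contradicts $p_*\ge\vartheta'\max p$. $\square$
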